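# What Does Retraining Gain over Per-Class Prototypes? A Top-$k$ Threshold, Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype classifier represents each class by a vector computed from that class alone. A linear classifier is refitted to all classes whenever one is added. We determine, up to logarithmic factors, how far down the ranking of classes this refitting can matter in the worst case. Suppose that classes are drawn i.i.d. and features lie in the unit ball of $\mathbb R^D$. For every procedure that retrains a linear classifier on $N$ classes, there is a randomized prototype rule whose top-$k$ error exceeds the procedure's top-$k$ error at margin $\gamma$ by at most $\varepsilon$, for all $k\ge Cd\,\varepsilon^{-4}\log^2(N/\varepsilon)$. Here
$$d=D\min\{\log(1+1/(D\gamma^2)),\,D\}.$$
The rule may depend on the distribution of classes, and its prototypes need not be sample means. The quantity $d$ ranges from order $\gamma^{-2}$ for large margins to $D^2$ when no margin is assumed. Examples with $L_2$-normalized features and $N$ roughly $d$ show that $d$ is optimal up to logarithms over this whole range. For regularized softmax regression we also give an explicit rule, computed from base classes, with a guarantee that does not depend on $D$.

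## 1 Introduction

Few-shot classification on frozen features is usually done in one of two ways. A prototype classifier [1] summarizes each class separately and returns the nearest summary. Linear evaluation [2, 3] fits a linear classifier to the support sets of all classes together. Linear evaluation can adapt each class to its competitors, but it must be rerun when a class is added.

Hou and Sato [4] asked whether this retraining is needed. In their experiments, $L_2$-normalization and a variance-reducing projection bring a prototype classifier to the level of linear evaluation. They support the observation with an upper bound on the risk of the prototype classifier. Such a bound does not compare the two approaches, so it leaves open how much is lost by never retraining.

We make the comparison directly and keep only the property that distinguishes prototypes: *the vector of a class is computed without seeing the other novel classes, and is never changed.* The competitor is any procedure that sees all support sets and outputs a linear classifier. The answer is a threshold on the rank of the true class. Retraining can improve top-$k$ accuracy when $k$ is small, but it has almost no advantage once $k$ passes a value that depends only logarithmically on the number of classes.

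This paper makes three contributions, all for i.i.d. classes and bounded features.

1. For every retraining procedure, one prototype rule matches its top-$k$ accuracy at margin $\gamma$, up to any fixed $\varepsilon$, for all $k\ge\tilde O(d)$ (Theorem 1). We assume nothing about the shape of the classes, their separability or the number of shots. The margin may be zero.
2. The threshold is optimal up to logarithms in both dimension and margin (Theorem 2). In particular, it is quadratic in $D$ when no margin is assumed, although each class has only $D+1$ parameters.
3. For regularized softmax regression, it suffices to fit each novel class once against fixed base classes. This gives a top-$k'$ error within $(1+8\gamma^{-2})/k'$ of the retrained top-1 error at normalized margin $\gamma$ (Theorem 3).

## 2 Related Work

**Analysis of prototype classifiers.** Cao et al. [5] bound the risk of the mean prototype for Gaussian classes with a common covariance. Hou and Sato [4] remove these assumptions. Other bounds use the ratio of within-class to between-class variance [6] or its directional version [7]. These results give conditions under which the mean prototype is accurate. We instead bound the gap to a retrained classifier, whether or not that classifier is accurate.

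**Adding classes without retraining.** Weight imprinting [8] and learned weight generators [9] produce the weights of a novel class from its own examples and from information about base classes. They are instances of the rules studied here, so our lower bounds apply to such rules whatever their architecture. Avidan et al. [10] compare centroids with trained linear readouts empirically.

**Subsampling of constraint satisfaction problems.** The closest mathematical work shows that the optimum of a dense constraint satisfaction problem over a finite alphabet is close to the optimum of a random subproblem [11, 12, 13]. Bei and Wu [14] obtain the optimal sample size $\Theta(\varepsilon^{-2})$ for fixed alphabets. Pairwise risk is an objective of this kind, so under a margin assumption a qualitative version of our pairwise comparison follows from that literature by discretization. However, an additive error of $N^{-1/2}$ in pairwise risk corresponds to $\sqrt N$ ranks, whereas our threshold is polylogarithmic in $N$. We also treat real weights without a margin.

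**Techniques.** Fixing a small sample and letting each remaining variable respond to it is standard in the work above. Resampling conditionally on a variable that carries little information is familiar from parallel repetition [15]. We also use Gaussian perturbation as in PAC-Bayes margin bounds [16], stability of regularized minimizers [17], and expander codes [18].

## 3 Theoretical Analysis in Terms of the Rank of the True Class

We first define the two kinds of classifier. We then give an example in which retraining helps, state the upper and lower bounds, and describe the explicit rule. All proofs are in the appendix.

### 3.1 Problem Setting

A class $c$ is a distribution $\mathcal D_c$ on the unit ball of $\mathbb R^D$. The feature extractor and any fixed transformation, such as $L_2$-normalization, are absorbed into $\mathcal D_c$. An episode consists of classes $c_1,\dots,c_N$ drawn independently from a distribution $\tau$, support sets $S_j\sim\mathcal D_{c_j}^{\otimes K}$, and a query $z\sim\mathcal D_{c_1}$. We write $\mathcal D$ for the marginal law of $z$. A *score* is an affine function $g(z)=\langle v,\bar z\rangle$, where $v=(w,b)\in\mathbb R^{D+1}$ and $\bar z=(z,1)$.

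A **retrained head** $\mathcal A$ is any possibly randomized map from $(S_1,\dots,S_N)$ to scores $g_1,\dots,g_N$ with $\|v_j\|\le1$. Classes are presented to it in random order, so the pairs $(S_j,v_j)$ are exchangeable. Logistic regression, support vector machines and meta-learned linear heads are examples after rescaling. Its top-$k$ error at margin $\gamma$ is
$$R_k^\gamma(\mathcal A)=\Pr\big[\#\{j\ne1:\ g_j(z)\ge g_1(z)-\gamma\}\ge k\big].$$
For $\gamma=0$ this is the usual top-$k$ error with ties counted as errors, and the norm constraint is then no restriction. The pairwise risk is
$$R^\gamma_{\rm pair}(\mathcal A)=\Pr[g_2(z)\ge g_1(z)-\gamma]=\frac1{N-1}\sum_{k=1}^{N-1}R_k^\gamma(\mathcal A).\tag{1}$$

A **prototype rule** $\mathcal P$ sets $g_j=\mathcal P(S_j;\omega,\omega_j)$. Here $\omega$ is a shared seed and the $\omega_j$ are i.i.d. private seeds, all independent of the episode. The map may depend on $\tau$ and $N$, as a meta-trained model would. We define $R_k(\mathcal P)$ and $R_{\rm pair}(\mathcal P)$ as above with $\gamma=0$.

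Every nearest-prototype classifier ranks classes by affine scores. Conversely, if $\|v\|\le 1$, the point $p=\big(w/2,\sqrt{2-b-\|w\|^2/4}\big)$ satisfies
$$-\|(z,0)-p\|^2=g(z)-\|z\|^2-2.$$
The rules we construct have bounded $v$, so after rescaling they are nearest-prototype classifiers with one extra coordinate.

### 3.2 What Can Retraining Gain?

When there are few classes relative to the dimension, a retrained head can project out the directions along which its competitors vary. A prototype cannot know these directions.

**Proposition 1.** *Let $K\ge9$, $2\le N\le D/1000$ and $\gamma=1/(400\sqrt D)$. There are a distribution $\tau$ with unit-norm features and a head $\mathcal A$ with $R_1^\gamma(\mathcal A)\le0.01$, such that every prototype rule has $R_{\rm pair}(\mathcal P)\ge0.04$, and $R_k(\mathcal P)\ge0.03$ for all $k\le N/100$.*

Thus the agreement observed in five-way benchmarks cannot hold for all feature distributions. The question is how far down the ranking such an advantage can extend.

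### 3.3 Relating Dimension and Margin to the Gain from Retraining

For $\gamma\in[0,1]$ define
$$d=d(D,\gamma)=D\min\Big\{\log\Big(1+\frac1{D\gamma^2}\Big),\ D\Big\},\qquad d(D,0)=D^2.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\tau$, $D$, $K$, $N\ge2$, $\gamma\in[0,1]$, $\varepsilon\in(0,1/2]$ and every retrained head $\mathcal A$, there is a prototype rule $\mathcal P$ such that*
$$R_k(\mathcal P)\le R_k^\gamma(\mathcal A)+\varepsilon\qquad\text{for all }k\ge k_0:=C\,d\,\varepsilon^{-4}\log^2(N/\varepsilon).$$

**Remark.** One may read $d$ as the amount of information that the weights of one class can usefully convey to other classes. Its order is as follows.

| Margin | Order of $d$ |
|---|---|
| $D^{-1/2}\le\gamma\le1$ | $\gamma^{-2}$ |
| $e^{-D}\le\gamma\le 1/D$ | $D\log(1/\gamma)$ |
| $0\le\gamma\le e^{-D}$ | $D^2$ |

The theorem also controls top-1 error in smaller episodes, including the binary risk studied in [4, 5].

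**Corollary 1.** *Let $2\le n\le N$, and evaluate both classifiers on the true class and $n-1$ other classes of the episode. The $n$-way top-1 error of the rule in Theorem 1 exceeds that of the $N$-class head $\mathcal A$ at margin $\gamma$ by at most $\varepsilon+nk_0/N$.*

The dependence on $d$ cannot be improved by more than logarithmic factors.

**Theorem 2.** *There are absolute constants $c,C,K_0>0$ with the following property. Let $d=d(D,\gamma)\ge C$ and $K\ge K_0$. There are a distribution $\tau$ with unit-norm features in $\mathbb R^D$, an integer $N$ with $cd/\log d\le N\le Cd$, and a head $\mathcal A$ such that every prototype rule satisfies*
$$R_{\rm pair}(\mathcal P)\ge R^\gamma_{\rm pair}(\mathcal A)+c.$$
*Consequently, every prototype rule has $R_k(\mathcal P)\ge R_k^\gamma(\mathcal A)+c/2$ for some $k\ge c(N-1)/2$.*

The two bounds come from the following mechanisms.

1. About $N/d$ classes of a retrained head serve as *anchors*. Their scores locate any other score to within about $d$ ranks. They can be described with so little information that a typical remaining class is nearly independent of the description. A novel class can therefore imitate a class that was present during retraining.
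2. For very small margins, a head can store the solution of a large system of congruences in the binary digits of a shared weight vector. Each class imposes one congruence. With $m\le D/3$ digits per coordinate, about $Dm/\log m$ classes can be served at once. No vector fixed in advance serves most classes.

### 3.4 Computing Prototypes from Base Classes

The rule in Theorem 1 uses conditional distributions derived from $\tau$. For standard linear evaluation there is a direct construction. Consider softmax regression with $\lambda>0$, which minimizes
$$J_N(w_1,\dots,w_N)=\sum_{j=1}^N\Big[\frac1K\sum_{z\in S_j}\Big(\log\sum_{i=1}^Ne^{\langle w_i,z\rangle}-\langle w_j,z\rangle\Big)+\frac\lambda2\|w_j\|^2\Big].$$
Let $\mathcal A$ output the minimizer divided by $B=\big(1+\sqrt{1+2\lambda(1+\log N)}\big)/\lambda$. Appendix A.5 shows that the resulting weights have norm at most one.

Draw $N-1$ base classes from $\tau$, with their support sets, once. Given a novel support set $S$, run $\mathcal A$ on the base sets and $S$, and keep only the weight vector of $S$. Call this rule $\mathcal P_{\rm base}$.

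**Theorem 3.** *For every $\tau$, $D$, $K$, $N\ge2$, $\gamma>0$ and $k,k'\ge1$,*
$$R_{k'}(\mathcal P_{\rm base})\le R_k^\gamma(\mathcal A)+\frac{k+8\gamma^{-2}}{k'}.$$

Each novel class requires one convex fit. No other novel class is read or modified.

## 4 Conclusion

For i.i.d. classes and bounded features, the worst-case advantage of retraining over per-class prototypes is confined to the first $\tilde\Theta(d)$ ranks. For fixed $\gamma>0$, normalized features make this threshold independent of the dimension. Without a margin it is quadratic in the dimension.

The results have three limitations. First, they concern prototypes computed by a general rule, and we do not claim that the sample mean attains them. Second, Theorem 1 is an existence statement, and Theorem 3 is explicit but gives a weaker comparison for one head. Third, the threshold is informative only when there are many classes, and we have not shown that its dependence on $\varepsilon$ is optimal.

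## A Appendix

Constants in $O(\cdot)$ are absolute. We use the Chernoff bounds for a binomial or hypergeometric variable $X$ [19]. For $0<x\le1$, they give $\Pr[X\ge(1+x)\mu]\le e^{-x^2\mu/3}$ if $\mathbb EX\le\mu$, and $\Pr[X\le(1-x)\mu]\le e^{-x^2\mu/2}$ if $\mathbb EX=\mu$.

### A.1 Derivation of Theorem 1 and Corollary 1

It suffices to prove the bound with $17\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/10$. We may assume $k_0\le N$, since $R_k=0$ for $k\ge N$. Put
$$L=\log(N/\varepsilon),\qquad t=\lfloor\varepsilon^2N/(C_1dL)\rfloor,$$
where $C_1$ is a large constant and $C$ is much larger than $C_1$. Since $d\ge\log2$, we have $1\le t\le\varepsilon N$, and
$$\varepsilon^2kt/N\ge 2L\qquad\text{for }k\ge k_0.\tag{2}$$
The *anchors* are the classes in $T=\{N-t+1,\dots,N\}$. We temporarily allow the score $-\infty$.

**Lemma 1.** *From the support sets, the output of $\mathcal A$ and extra randomness, one can construct a summary $M$, functions $\theta_i$ $(i\in T)$ determined by $M$, and scores $\tilde g_j$ $(j\notin T)$. Their joint law with $(S_j,g_j)_{j\le N}$ is invariant under permutations of the non-anchors. Writing $\ell(g,z)=\#\{i\in T:\theta_i(z)\ge g(z)\}$, they satisfy:*

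*(a) The mutual information $I(S_1;M)$ is at most $\varepsilon^2$.*

*(b) With probability at least $1-3\varepsilon$, we have $\tilde g_1\ne-\infty$ and $\ell(\tilde g_1,z)\le\#\{i\in T:g_i(z)\ge g_1(z)-\gamma\}$.*

*(c) Let $z'\sim\mathcal D$ be independent of everything else. With probability at least $1-\varepsilon/N$, either $\tilde g_1=-\infty$ or $\ell(\tilde g_1,z')\ge\#\{i\in T:g_i(z')\ge g_1(z')\}$.*

The lemma is proved in A.2.

**The rule.** The seed $\omega$ is an independent copy of $M$. Let $f$ be the density of the law of $(S_1,M)$ with respect to the product of its marginals. It exists by (a). Given $S$, with probability $(1-8\varepsilon)\min\{1,f(S,\omega)\}$ draw $g$ from the conditional law of $\tilde g_1$ given $(S_1,M)=(S,\omega)$. Otherwise set $g=-\infty$.

On the first branch, the sub-probability law of $(\omega,S,g)$ is at most $1-8\varepsilon$ times the law of $(M,S_1,\tilde g_1)$. By Pinsker's inequality and (a), its mass is at least $1-9\varepsilon$. In both experiments, the query is independent of the remaining variables given its support set, with the same conditional law. Hence:

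- **(P1)** Any event concerning $(M,S_1,\tilde g_1,z)$ loses at most $9\varepsilon$ of its probability when these variables are replaced by their counterparts under the rule.
- **(P2)** Given $\omega$, any set of finite scores has probability under the rule at most $1-8\varepsilon$ times its conditional probability for $\tilde g_1$ given $M=\omega$.

The rule does not depend on $k$. Fix $k_0\le k<N$ and put $r=(1+2\varepsilon)kt/N$. Call $g$ *shortlisted at $z$* if $g\ne-\infty$ and $\ell(g,z)\le r$. If $g$ is shortlisted at $z$ and $g'(z)\ge g(z)$, then $g'$ is shortlisted too.

**Step 1: the true class is shortlisted.** Suppose that fewer than $k$ competitors satisfy $g_j(z)\ge g_1(z)-\gamma$. By exchangeability, the number of anchors among them is hypergeometric with mean at most $kt/N$. By (2), it exceeds $r$ with probability at most $\varepsilon$. By (b) and (P1), the rule's score for class 1 is shortlisted at $z$ with probability at least
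$$1-R_k^\gamma(\mathcal A)-13\varepsilon.\tag{3}$$

**Step 2: a random class is rarely shortlisted.** Define
$$q(M,z')=\Pr[\tilde g_1\text{ is shortlisted at }z'\mid M,z'],\qquad a_j=\#\{i\in T:g_i(z')\ge g_j(z')\}.$$
Put $u=\lceil(1+4\varepsilon)k\rceil$. Let $\mathcal B$ be the event that at least $u$ non-anchors have $a_j\le r$. This event is empty if $u>N$.

Order all classes by their scores at $z'$, breaking ties at random. The order is uniformly distributed, because $z'$ is independent of the episode. On $\mathcal B$, consider the lowest-scoring non-anchor with $a_j\le r$. The top $u$ classes all score at least as much as it does, so they include at most $r$ anchors. The expected number of anchors among them is $ut/N\ge r/(1-\varepsilon)$. By (2), $\Pr[\mathcal B]\le\varepsilon/N$.

Symmetry among the non-anchors and (c) now give
$$q(M,z')\le\frac{u-1}{N-t}+\beta(M,z'),\qquad \beta\ge0,\quad\mathbb E\beta\le\frac{2\varepsilon}N.$$
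By Markov's inequality, $\beta\le1/N$ with probability at least $1-2\varepsilon$. In that case
$$Nq(M,z')\le\frac{Nu}{N-t}\le\frac{(1+5\varepsilon)k}{1-\varepsilon}\le(1+7\varepsilon)k.\tag{4}$$

**Step 3: conclusion.** Under the rule, $(\omega,z)$ has the same law as $(M,z')$. Given $\omega$, $z$ and class 1, the competitors are shortlisted independently. By (P2), each is shortlisted with probability at most $(1-8\varepsilon)q(\omega,z)$. When (4) holds, their expected number is at most $(1-\varepsilon)k$, so the number reaches $k$ with probability at most $\varepsilon$. Together with (3), this shows that with probability at least $1-R_k^\gamma(\mathcal A)-16\varepsilon$, class 1 has a finite score and fewer than $k$ competitors match or exceed it.

Finally, choose $\Lambda>0$ so that the rule outputs a finite score with $\|v\|>\Lambda$ with probability at most $\varepsilon/N$. Replace such scores, and $-\infty$, by the constant $-2\Lambda$. This constant is below every remaining score on the unit ball. The change costs at most $\varepsilon$ and makes the rule bounded. ∎

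**Proof of Corollary 1.** Let $h(r)$ be the probability that a random set of $n-1$ competitors meets a given set of $r$ competitors. Then $h$ is nondecreasing, $h(0)=0$, and $h(r)\le\min\{1,nr/N\}$. The two $n$-way errors equal $\sum_k(h(k)-h(k-1))R_k$, with the respective top-$k$ errors. The terms with $k<k_0$ contribute at most $nk_0/N$. Apply Theorem 1 to the other terms. ∎

### A.2 Construction of the Summary

The sets $S_j$ are independent, so symmetry gives
$$I(S_1;M)\le I\big((S_j)_{j\notin T};M\big)/(N-t).$$
For (a) it therefore suffices to bound the information on the right by $O(tdL)$ and take $C_1$ large. Write $V=(v_i)_{i\in T}\in\mathbb R^{t(D+1)}$.

**Case 1: $d=D\log(1+1/(D\gamma^2))$.** Let $\sigma^2=\gamma^2/(48L)$. Set $M_i=v_i+\sigma\xi_i$ with independent standard Gaussian vectors $\xi_i$, and put
$$M=(M_i)_{i\in T},\qquad\theta_i(z)=\langle M_i,\bar z\rangle+\gamma/2,\qquad\tilde g_j=g_j.$$
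The capacity bound for the Gaussian channel bounds the information by
$$\frac{t(D+1)}2\log\Big(1+\frac1{(D+1)\sigma^2}\Big)\le48\,tdL.$$
Here we used $\log(1+ay)\le a\log(1+y)$ for $a\ge1$. At any point independent of the noise, $g_i\le\theta_i\le g_i+\gamma$ holds for all anchors, except with probability $2te^{-3L}\le\varepsilon/N$. This gives (b) and (c).

**Case 2: $d=D^2$.** Here we replace $V$ by one of finitely many vectors and refit each non-anchor to preserve its comparisons with the anchors.

For vectors $a_1,\dots,a_n\in\mathbb R^{D+1}$, a *circuit* is a nonzero $y$ of minimal support with $\sum_l y_la_l=0$. Up to scaling there are at most $n^{D+2}$ circuits. We use the following standard fact.

**Lemma 2.** *If $\operatorname{sign}\langle y,\beta\rangle=\operatorname{sign}\langle y,\beta'\rangle$ for every circuit $y$, then for every $v$ there is $v'$ with $\operatorname{sign}(\langle a_l,v'\rangle-\beta'_l)=\operatorname{sign}(\langle a_l,v\rangle-\beta_l)$ for all $l$.*

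*Proof.* By Motzkin's transposition theorem, a sign pattern $s$ is infeasible for $\beta$ exactly when it has a certificate. A certificate is a vector $y$ with $\sum y_la_l=0$ and $y_ls_l\ge0$ for all $l$, such that either $\langle y,\beta\rangle>0$, or $\langle y,\beta\rangle=0$ and some $y_ls_l>0$.

Every such $y$ is a sum of circuits whose nonzero entries have the same signs as those of $y$ [20]. If a summand has positive inner product with $\beta$, it is a certificate. Otherwise all these inner products vanish, and a summand with some $y_ls_l>0$ is a certificate. Feasibility thus depends only on the signs in the statement. ∎

Note that $D^2\le k_0\le N$. Let $m=\lceil(N/\varepsilon)^{C_2}\rceil$ for a large constant $C_2$. For each non-anchor $j$, independently draw a *probe list* $Z_j$. It contains $m$ points from the conditional law of a query of class $j$ given $S_j$, and $m$ points from $\mathcal D$. These lists are i.i.d.

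For a list $Z$, index constraints by $l=(i,x)\in T\times Z$, with $a_l=\bar x$ and $\beta_l(V)=\langle v_i,\bar x\rangle$. Write $V\equiv_ZV'$ if $\beta(V)$ and $\beta(V')$ have the same signs on all circuits. This relation is determined by at most $(2mt)^{D+2}$ linear forms in $V$.

A collection of $n$ linear forms on $\mathbb R^q$ has at most $(2n+1)^q$ sign patterns. Hence any $2N$ lists divide the possible $V$ into at most $\Pi$ equivalence classes, where
$$\log\Pi=O(tD^2L).$$

Draw $N-t$ further *ghost* lists with the same law as $Z_1$, independently of everything else. Choose a representative of each equivalence class that they define, using the ghost lists only. Let $\tilde V=(\tilde v_i)$ represent the class of $V$. Let $M$ consist of the ghost lists and $\tilde V$, and put $\theta_i(z)=\langle\tilde v_i,\bar z\rangle$. The information in $M$ about the support sets is at most $\log\Pi$, which proves (a).

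If $V\equiv_{Z_j}\tilde V$, Lemma 2 supplies a score $\tilde g_j$ with
$$\operatorname{sign}(\tilde g_j-\theta_i)=\operatorname{sign}(g_j-g_i)\quad\text{on }Z_j,\text{ for all }i\in T.\tag{5}$$
Otherwise set $\tilde g_j=-\infty$. All choices are from semialgebraic sets and can be made measurably.

To bound the probability of the second alternative, pair each probe list with a ghost list and swap the members of each pair at random. Condition on the unordered pairs. A fixed pair of equivalence classes agrees on all ghost lists and disagrees on at least $\varepsilon(N-t)$ probe lists with probability at most $2^{-\varepsilon(N-t)}$. A union bound gives $\Pi^22^{-\varepsilon(N-t)}\le\varepsilon$, for large $C_1$ and $C$. By symmetry,
$$\Pr[\tilde g_1=-\infty]\le2\varepsilon.$$

It remains to extend (5) to fresh points. The sets on which two affine functions differ in sign form a family of VC dimension $O(D)$. The $\varepsilon$-net theorem [21] states that, with probability $1-\delta$, every set in this family that misses $m$ i.i.d. points has measure $O((D\log m+\log(1/\delta))/m)$. Apply it to each half of $Z_1$, conditionally on $S_1$, with $\delta=\varepsilon/(2N)$. Sum the measures over the $t$ anchors.

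For large $C_2$, the probability that $\tilde g_1$ is finite and (5) fails at $z$ is then at most $\varepsilon/N$. The same holds at $z'$. This proves (b) and (c). ∎

### A.3 Derivation of Proposition 1

Let $\alpha=2\gamma=1/(200\sqrt D)$. A class is given by a uniformly random orthonormal pair $(u,v)$. It is uniform on the two points $\alpha u\pm\sqrt{1-\alpha^2}\,v$.

**The head.** All biases are zero. If $S_j$ contains both points of its class, it determines $u_j$ and $\pm v_j$. In that case let $w_j$ be the projection of $u_j$ onto the orthogonal complement of $v_j$ and of all support points of the other classes. Otherwise let $w_j=0$.

With probability $1-2^{1-K}$, the set $S_1$ contains both points. Then $g_j(z)=0$ for $j\ne1$, and $g_1(z)=\alpha\|w_1\|^2$. Given $v_1$, the vector $u_1$ is uniform on the unit sphere of $v_1^\perp$. The projection removes at most $2(N-1)$ further dimensions, so $\mathbb E[1-\|w_1\|^2]\le2N/D$ on this event. Markov's inequality gives
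$$R_1^\gamma(\mathcal A)\le2^{1-K}+4N/D\le0.01.$$

**Prototype rules.** Call two classes *separated* if each has the strictly larger score at both of its own points. Suppose that classes 1 and 2 are separated, and let $(w,b)$ be the difference of their scores. Then
$$\sqrt{1-\alpha^2}\,|\langle w,v_1\rangle|<\alpha\langle w,u_1\rangle+b,\qquad0<-\alpha\langle w,u_2\rangle-b.$$
Adding these inequalities gives $|\langle w_1-w_2,v_1\rangle|<3\alpha\|w_1-w_2\|$.

Now take three independent classes. With probability at least $1/3$, the distance $\|w_2-w_3\|$ is a largest of the three distances between their weights. If class 1 is also separated from both others, then
$$|\langle w_2-w_3,v_1\rangle|<6\alpha\|w_2-w_3\|.$$
The vector $v_1$ is independent of $(w_2,w_3)$, and each of its one-dimensional marginals has density at most $\sqrt{D/(2\pi)}$. The last inequality therefore has probability at most $0.024$.

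So class 1 is separated from both others with probability at most $2/3+0.024<0.7$. Conditioning on class 1, its score and the shared seed, Jensen's inequality shows that one pair is separated with probability at most $\sqrt{0.7}$. A pair that is not separated loses at least one of its four comparisons. Hence $R_{\rm pair}(\mathcal P)\ge(1-\sqrt{0.7})/4>0.04$. Finally, (1) gives $R_k(\mathcal P)\ge R_{\rm pair}(\mathcal P)-(k-1)/(N-1)$. ∎

### A.4 Derivation of Theorem 2

Proposition 1 handles margins that are at least inverse polynomial in $D$. Smaller margins require the following construction.

**Proposition 2.** *There are absolute constants $c,C,K_0>0$ such that the following holds for $D\ge C$, $C\log D\le m\le D/3$ and $K\ge K_0$. There are $\tau$ with unit-norm features, $N$ with $cDm/\log m\le N\le Dm$, and a head $\mathcal A$ such that $R_{\rm pair}(\mathcal P)\ge R^\gamma_{\rm pair}(\mathcal A)+c$ for every prototype rule and every $\gamma\le2^{-Cm}$.*

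We first give an encoding of integers that survives the violation of a small fraction of its constraints.

**Lemma 3.** *There are absolute constants $c_0,\delta\in(0,1)$ such that, for all large $m$, there are an integer matrix $H$ with $m$ columns, a vector $y^\circ\in\{0,1\}^m$ and a set $I$ of at least $c_0m$ coordinates with these properties.*

*(i) Every binary pattern on $I$ extends to some $y\in\{0,1\}^m$ with $Hy=Hy^\circ$.*

*(ii) Let $y\in\mathbb R^m$ satisfy $Hy=Hy^\circ$, and suppose that all but $\delta m$ coordinates are within $\zeta\le1$ of $\{0,1\}$. Then every coordinate is within $8^m\zeta$ of an integer, and $\|y\|_\infty\le3\cdot8^m$.*

*Proof.* Use $R=\lceil\rho m\rceil$ rows. Each column picks five rows independently and uniformly, and $H$ records the multiplicities. For a small absolute $\rho$, the vector $Hy$ takes at most $\binom{5m+R}{R}\le2^{m/2}$ values on binary $y$. Some value therefore has at least $2^{m/2}$ binary preimages. By the Sauer–Shelah lemma they shatter a set of $c_0m$ coordinates. This gives (i) for every outcome of $H$.

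If $j$ columns pick no row exactly once, then at least $5j/2$ of their picks repeat an earlier row. The probability that this happens for some nonempty set of at most $\delta m$ columns is at most
$$\sum_{1\le j\le\delta m}(em/j)^j\,2^{5j}(5j/R)^{5j/2}.$$
This is less than one for small $\delta$. Fix an $H$ for which it does not happen.

For (ii), take a row that the exceptional coordinates pick exactly once. Its equation expresses one exceptional coordinate of $y-y^\circ$ as an integer combination of non-exceptional ones. Remove that coordinate from the exceptional set and repeat. Each step multiplies the largest distance to an integer, and the largest magnitude in $y-y^\circ$, by at most the row sum. No row is used twice. The row sums total $5m$, so their product is at most $e^{5m/e}\le8^m$. ∎

**Proof of Proposition 2.** Put $n=D-m-3\ge D/2$. Use two coordinates $e_0,e_*$, followed by blocks of dimensions $1,n,m$. For a vector $w$ with $w_0\ne0$, define its *slope* $\sigma(w)=(\alpha,U,Y)$ to be its last three blocks divided by $w_0$.

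Let $y(Y)$ be $y^\circ$ plus the orthogonal projection of $Y$ onto $\ker H$. Writing $I=\{i_1,i_2,\dots\}$, put $\mu(Y)=\sum_l2^{l-1}y_{i_l}(Y)$.

Take the first $s=\lfloor c_1m/\log m\rfloor$ primes, and let $Q$ be their product. For small $c_1$, Chebyshev's estimates give $Q\le2^{|I|/2}$. Since $m\ge C\log D$, we get $nQ<2^{|I|}$.

*The classes.* Let $\eta=2^{-C_3m}$ for a large constant $C_3$, and put $o_\pm=\pm\eta e_0$. For $o\in\{o_+,o_-\}$ and a unit vector $x$, the *chord* $(o,x)$ is the uniform distribution on the two points where the line $o+\mathbb Rx$ meets the unit sphere. Both ends are at distance at least $3/4$ from $o$. Thus an affine function $\Delta$ with linear part $w$ satisfies
$$\min_{\rm ends}\Delta\le\Delta(o)-\tfrac34|\langle w,x\rangle|,\qquad\max_{\rm ends}\Delta\ge\Delta(o)+\tfrac34|\langle w,x\rangle|.\tag{6}$$

There are two *reference classes* $c_\pm$, equal to the chords $(o_\pm,e_*)$.

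An *arithmetic class* has parameters $(p,a,b,\xi)$. The prime $p$ is uniform among our $s$ primes. Given $p$, the vector $a\in\{0,\dots,p-1\}^n$, the residue $b\in\{0,\dots,p-1\}$ and $\xi\in\{1,2\}$ are independent and uniform. With $\Lambda=8^m$, define the following affine functions of a slope:
$$\begin{aligned}
E_1&=\alpha-\xi,& F_1&=\alpha+\xi,\\
E_2&=\langle a,U\rangle-b-p\mu(Y)+\Lambda(\alpha-\xi),& F_2&=\langle a,U\rangle+\Lambda(\alpha+\xi),\\
E_{i,j}&=y_i(Y)-j+\Lambda(\alpha-\xi)&&(i\le m,\ j\in\{0,1\}).
\end{aligned}$$
For each such function $G$, form its coefficient vector, placing the constant term in coordinate $e_0$ and zero in coordinate $e_*$. Its norm $\|G\|$ lies between $1$ and $\Gamma=2^{O(m)}$, where $\Gamma$ does not depend on $\eta$. The normalized vector $x_G$ satisfies
$$\langle w,x_G\rangle=w_0\,G(\sigma(w))/\|G\|.$$
The class is a mixture of the chords $(o_+,x_E)$ and $(o_-,x_F)$. Each of $E_1,E_2,F_1,F_2$ has mass $1/5$, and each $E_{i,j}$ has mass $1/(10m)$.

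The distribution $\tau$ draws an arithmetic class with probability $\pi=\delta/640$, and each reference class with probability $(1-\pi)/2$.

For classes $c,c'$ with scores $g,g'$, define the payoff $\Phi=\mathcal D_c(g>g')+\mathcal D_{c'}(g'>g)$. Then $1-R_{\rm pair}=\mathbb E\Phi/2$. Put
$$a^*=\tfrac34(1-\pi)^2+\tfrac12\pi(1-\pi)\cdot\tfrac{69}{20}.$$

*Every prototype rule has pairwise accuracy at most $a^*-\pi^2$.* Fix scores $g_\pm$ for the reference classes. Let an arithmetic class have any score $g$, and let $\Phi_\pm$ be its payoffs against $c_\pm$. Write $w$ and $w'$ for the linear parts of $g-g_-$ and $g-g_+$.

If $c_-$ fails to win both of its own points, then $\Phi_-\le3/2$, and we set $W_-=0$. Otherwise $(g-g_-)(o_-)<0$, so the arithmetic class wins at most one end of each $F$-chord. Let $W_-$ be the mass of the $E$-chords on which it wins both ends. For each of these, (6) gives
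$$\tfrac34|\langle w,x_E\rangle|<(g-g_-)(o_+)<2\eta w_0.$$
Therefore $w_0>0$ and $|E(\sigma(w))|<3\eta\Gamma$. At most one of $E_{i,0},E_{i,1}$ can satisfy this bound. In all cases,
$$\Phi_-\le\tfrac32+\tfrac12W_-,\qquad W_-\le\tfrac12.$$
Symmetrically, $\Phi_+\le\frac32+\frac12W_+$ with $W_+\le\frac25$. Every $F$-chord counted in $W_+$ forces $w'_0<0$ and $|F(\sigma(w'))|<3\eta\Gamma$. In particular, $\Phi_-+\Phi_+\le69/20$.

Call the class *served* if some $g$ achieves $W_-+W_+>9/10-\delta/10$. For such a $g$, all four of $E_1,E_2,F_1,F_2$ are counted. One of $E_{i,0},E_{i,1}$ is counted for all but $\delta m$ indices $i$.

Write $\approx$ for equality up to $2^{O(m)}\eta$, where the implied constant does not depend on $C_3$. Let $\sigma(w)=(\alpha,U,Y)$ and $\sigma(w')=(\alpha',U',Y')$. By Lemma 3(ii), there is an integer $\mu^*$ with $|\mu^*|\le2^{O(m)}$ such that
$$\alpha\approx\xi,\qquad\alpha'\approx-\xi,\qquad\langle a,U\rangle\approx b+p\mu^*,\qquad\langle a,U'\rangle\approx0.$$

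The vector $w-w'$ is the linear part of $g_+-g_-$, so it does not depend on the arithmetic class. If any class is served, its $e_0$-coordinate is positive. Its slope $(\hat\alpha,\hat U,\hat Y)$ then equals $\lambda\sigma(w)+(1-\lambda)\sigma(w')$, where $\lambda=w_0/(w_0-w'_0)\in(0,1)$. Hence
$$\hat\alpha\approx(2\lambda-1)\xi,\qquad\langle a,\hat U\rangle\approx\lambda(b+p\mu^*).$$

Take $C_3$ large. If $|\hat\alpha|>1.1$, no class with $\xi=1$ is served. Otherwise, a served class with $\xi=2$ has $\lambda\approx\lambda_0:=1/2+\hat\alpha/4>1/5$, and so
$$\big|\langle a,\hat U\rangle/\lambda_0-(b+p\mu^*)\big|<1/2.$$
Given $(p,a)$, this determines $b$. In either case, at least a quarter of the arithmetic classes are not served.

Under a prototype rule, the scores $g_\pm$ are independent of the parameters of the arithmetic class. Consequently $\mathbb E[\Phi_-+\Phi_+]\le69/20-\delta/80$. Two copies of one reference class have payoff at most 1, and every pair has payoff at most 2. The pairwise accuracy is therefore at most
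$$a^*+\pi^2-\pi(1-\pi)\delta/160\le a^*-\pi^2.$$

*A head has pairwise accuracy at least $a^*-\pi^2/2$, with margin.* Let $N=\lfloor ns/8\rfloor$. Except with probability $se^{-\Omega(n)}$, each prime $p$ is used by at most $n/2$ classes, and their vectors $a$ are linearly independent modulo $p$. Assume this event.

A reference class is identified by any one of its points. An arithmetic class is identified by either end of its $E_2$-chord. Indeed, these are its only points whose last two blocks are both nonzero. Subtracting $o_+$ gives the coefficient vector of $E_2$ up to scale, and the coefficient $\Lambda$ of $\alpha$ fixes the scale. A support set misses this chord with probability $(4/5)^K$.

By linear independence and the Chinese remainder theorem, the head can find $U^*\in\{0,\dots,Q-1\}^n$ with $\langle a,U^*\rangle\equiv b\pmod p$ for every identified arithmetic class. For each such class, $(\langle a,U^*\rangle-b)/p$ is an integer in $[0,2^{|I|})$. By Lemma 3(i), it equals $\mu(Y)$ for some $Y=y-y^\circ\in\ker H$ with $y$ binary. Assign the weights
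$$c_-:\ (-1,0,0,-U^*,0),\qquad c_+:\ (1,0,0,0,0),\qquad(p,a,b,\xi):\ (0,0,\xi,0,Y).$$
Unidentified classes receive weight zero. For now all biases are zero.

Against $c_-$, an identified arithmetic class has slope $(\xi,U^*,Y)$, and its score difference at $o_\pm$ is $\pm\eta$. The functions $E_1$, $E_2$, and one $E_{i,j}$ for each $i$, vanish at this slope. The class wins both ends of their chords by $\eta$. Both $F$-functions are at least 1. By (6) and $\eta\le1/(3\Gamma)$, it wins one end of every other chord by at least $\eta$. The class $c_-$ wins both of its own points by $\eta$. Thus $\Phi_-\ge7/4$.

Against $c_+$, the slope is $(-\xi,0,-Y)$, and the score difference at $o_\pm$ is $\mp\eta$. Both $F$-functions vanish. Every $E$-function has absolute value at least 1: we have $E_1=-2\xi$, and in the others the term $-2\Lambda\xi$ dominates. The same argument gives $\Phi_+\ge17/10$. Against each other, $c_-$ and $c_+$ win all of their own points by $2\eta$.

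Now give the $j$th class the bias $j\eta/(2N)$. The wins above persist, and two copies of one reference class have payoff 1. Every win has margin at least $\eta/(2N)$. All weights have norm $2^{O(m)}$, so after rescaling the margin exceeds $2^{-Cm}$.

The pairwise accuracy at this margin is at least $a^*-se^{-\Omega(n)}-2(4/5)^K$. For large $D$ and $K_0$ this is at least $a^*-\pi^2/2$. The gap is therefore at least $\pi^2/2$. ∎

**Proof of Theorem 2.** Since $d\le D^2$, we may assume that $D$ is large. Let $C'$ be the constant $C$ of Proposition 2, and put
$$m=\lfloor\min\{D/3,\ \log_2(1/\gamma)/C'\}\rfloor.$$
If $m\ge C'\log D$, then $d=\Theta(Dm)$ and Proposition 2 applies.

Otherwise $\log(1/\gamma)=O(\log D)$. Put $D'=\min\{D,\lfloor(400\gamma)^{-2}\rfloor\}$. The definition of $d$ gives $D'=\Omega(d/\log d)$ and $D'=O(d)$. Apply Proposition 1 in dimension $D'$ with $N=\lfloor D'/1000\rfloor$, and pad the features with zeros. Since $R_{\rm pair}^\gamma\le R_1^\gamma$, the gap is at least $0.03$.

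For the last assertion of the theorem, use (1). The terms with $k<c(N-1)/2$ contribute at most $c/2$ to the average gap, so one of the other terms is at least $c/2$. ∎

### A.5 Derivation of Theorem 3

**Lemma 4.** *Let $n\le N$. Let $W^\circ$ minimize $J_{n-1}$, and let $W$ minimize $J_n$ after one more support set is added. Then*
$$\|w_n\|^2+\sum_{j<n}\|w_j-w_j^\circ\|^2\le B^2.$$

*Proof.* We use induction on $n$. For $n=1$ the minimizer is zero. For $n\ge2$, the inductive hypothesis and symmetry give $\|w_j^\circ\|\le B$ for all $j$.

The cross-entropy is unchanged by a common shift of the weights, so $\sum_jw_j^\circ=0$. Jensen's inequality then gives $\sum_je^{\langle w_j^\circ,z\rangle}\ge n-1$ for every $z$. Giving the new class weight zero raises the old losses by at most $(n-1)\log(1+1/(n-1))\le1$ in total. The loss of the new class is at most $\log n+B$. Hence
$$J_n(W)\le J_{n-1}(W^\circ)+1+\log N+B=J_{n-1}(W^\circ)+\lambda B^2/2.$$
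On the other hand, adding a class cannot lower the old losses, and $J_{n-1}$ is $\lambda$-strongly convex. Therefore
$$J_n(W)\ge J_{n-1}(W^\circ)+\frac\lambda2\Big(\|w_n\|^2+\sum_{j<n}\|w_j-w_j^\circ\|^2\Big).$$
Combining the two inequalities proves the lemma. ∎

**Proof of Theorem 3.** Divide all weights by $B$. Consider the head fitted to the base sets and $S_1$, and the head fitted to the base sets and $S_2$. By Lemma 4, each moves at most $4\gamma^{-2}$ base weights by more than $\gamma/2$ from the base-only solution. Outside a set of at most $8\gamma^{-2}$ base classes, the base scores of the two heads thus differ by at most $\gamma$.

Let $g_1,g_2$ be the scores that $\mathcal P_{\rm base}$ assigns to $S_1,S_2$. Let $\mathcal G$ be the event that, in the first head, fewer than $k$ base scores at $z$ are at least $g_1(z)-\gamma$. The base classes are i.i.d. from $\tau$, so $\Pr[\mathcal G]=1-R_k^\gamma(\mathcal A)$.

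Suppose that $\mathcal G$ holds and $g_2(z)\ge g_1(z)$. Then, in the second head, at most $k-1+8\gamma^{-2}$ base scores are at least $g_2(z)$. The query is independent of the $N$ exchangeable classes of that head, so
$$\Pr[\mathcal G,\ g_2(z)\ge g_1(z)]\le(k+8\gamma^{-2})/N.$$
Sum over the $N-1$ novel competitors and apply Markov's inequality. The probability that $\mathcal G$ holds and at least $k'$ competitors match or exceed class 1 is at most $(k+8\gamma^{-2})/k'$. Adding $1-\Pr[\mathcal G]$ proves the theorem. ∎
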